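# Universal constants along a Newton sequence and an application to the certification of simple zeros

Claude

*Autonomous unpublished manuscript*

We study the point estimates of Smale and Yakoubsohn for a square polynomial system when they hold at consecutive Newton iterates, with a constant too large for a one-point theorem. If Yakoubsohn's ratio stays at most $1/2$, each step is the preceding one multiplied by $1-1/m$, for a nonincreasing sequence of integers $m$, up to relative errors whose sum is bounded in terms of the dimension and the degree only. If Smale's $\alpha$ stays below a constant smaller than $1/3$, the same holds with $m\le2$ and a bound which also depends on that constant. Finally, $\alpha\le 1/4-2^{5-N}$ at $N+1$ consecutive iterates implies convergence to a simple zero in every dimension and degree, whereas $\alpha\le1/4-2^{-5-N}$ does not. The best constant for a single point is $3-2\sqrt2=0.1715\ldots$.

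**Keywords:** Newton's method, point estimates, singular zero, cluster of zeros.

**AMS subject classification:** 65H10.

## 0. Introduction

Let $P:\mathbb R^n\to\mathbb R^n$ be a polynomial map of degree $d\ge2$. The space $\mathbb R^n$ carries an arbitrary norm, and multilinear maps carry the associated operator norm. With $T_k(x)=D^kP(x)/k!$, Taylor's formula reads

$$T_k(y)=\sum_{j\ge k}\binom jk T_j(x)(y-x)^{j-k}.\tag{1}$$

A Newton sequence is given by $x_{p+1}=x_p+v_p$, where $v_p=-DP(x_p)^{-1}P(x_p)$. A zero of $P$ is simple if $DP$ is invertible there.

We use two ratios. The first is

$$h(x)=\max_{2\le k\le d}\Big(\|T_k(x)\|\,\|DP(x)^{-1}\|^k\,\|P(x)\|^{k-1}\Big)^{1/(k-1)}.$$

Yakoubsohn [15] proved that Newton's method converges from $x$ if this ratio is at most $h_0=0.162434\ldots$. He works in the max-norm and bounds the norm of $T_k$ by sums of absolute values of coefficients, so his inequalities imply the corresponding bound on $h(x)$. The second ratio is Smale's [13]:

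$$\alpha(x)=\beta(x)\gamma(x),\qquad \beta(x)=\|DP(x)^{-1}P(x)\|,\qquad \gamma(x)=\max_{2\le k\le d}\|DP(x)^{-1}T_k(x)\|^{1/(k-1)}.$$

Both ratios are taken to be infinite where $DP$ is singular. We have $\alpha\le h$, with equality for $n=1$.

Our results are collected in the following statement.

**Main theorem**

*Let $(x_p)$ be a Newton sequence for $P$.*

1. *Suppose $h(x_p)\le1/2$ for $0\le p\le N$. There are integers $d\ge m_0\ge m_1\ge\dots\ge m_{N-1}\ge1$ and numbers $\epsilon_p\ge0$, with $\sum\epsilon_p\le C(n,d)$, such that for $0\le p<N$*
$$\Big\|v_{p+1}-\Big(1-\frac1{m_p}\Big)v_p\Big\|\le\epsilon_p\|v_p\|,\tag{2}$$
$$\alpha(x_p)\ge\frac{m_p-1}{2m_p}-\epsilon_p.\tag{3}$$
*The constant $C(n,d)$ is independent of $P$, of $N$ and of the norm.*

2. *Suppose $h(x_p)\le1/2$ for all $p$. Then $x_p$ converges to a zero $x^*$, and*
$$x_{p+1}-x^*=\Big(1-\frac1m\Big)(x_p-x^*)+O(\|x_p-x^*\|^2),\qquad \liminf\alpha(x_p)\ge\frac{m-1}{2m}.$$
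*Here $m=1$ if $x^*$ is simple. Otherwise $m$ is the smallest $k\ge2$ such that $D^kP(x^*)\ne0$.*

3. *Suppose $\alpha(x_p)\le\bar\alpha<1/3$ for $0\le p\le N$. Then (2) holds with integers $2\ge m_0\ge\dots\ge m_{N-1}\ge1$ and $\sum\epsilon_p\le C(n,d,\bar\alpha)$. This is false for $\bar\alpha=1/3$.*

4. *Let $N\ge8$. If $\alpha(x_p)\le\frac14-2^{5-N}$ for $0\le p\le N$, the sequence is defined for all $p$ and converges to a simple zero. This is false with $\frac14-2^{-5-N}$.*

The question comes from the way the convergence proof in [15] is arranged. It first shows that the inequalities reproduce themselves from one iterate to the next, and this is where $h_0$ arises. It then argues from their validity along the whole sequence: the residual tends to zero, and a computation at a double zero, in which $1/4$ appears, is used to exclude a singular limit. The second half does not need $h_0$. We therefore ask what the inequalities imply when they are *observed* along the sequence with a larger constant.

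For a single point the matter is settled by the following classical result, see [4, theorem 2].

**Majorant theorem**

*Let $DP(x)$ be invertible, $\beta(x)>0$, and $a_k=\|DP(x)^{-1}T_k(x)\|\,\beta(x)^{k-1}$. If*
$$1-t+\sum_{k=2}^da_kt^k<0$$
*for some $t>0$, then the Newton sequence starting at $x$ is well defined and converges quadratically to a simple zero.*

It yields the criterion $\alpha(x)\le3-2\sqrt2$ of Wang and Han [14], whose constant cannot be increased independently of the degree. Part 4 shows that consecutive iterates raise this constant to $1/4$, and it gives the exact order at which $1/4$ is approached. Two iterates already allow $0.18$ (proposition 5.3).

The factor $1-1/m$ at an $m$-fold root in one variable goes back to Schröder [12]. For systems it was obtained by Reddien [11], Decker and Kelley [2] and Griewank [7]; see [9] for nonisolated zeros. These theorems assume a regularity condition at the unknown zero and hold in a domain which depends on the system. Without regularity other behaviours occur [8]. In part 2 the hypothesis concerns the iterates only, and regularity is a conclusion (corollary 3.1).

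Point estimates near multiple zeros and clusters are developed in [16, 5] for one variable, in [3] for simple double zeros, and in [6] for embedding dimension one. A recent algorithm for corank one is given in [10]. Parts 1 and 3 describe the unmodified Newton iteration, with no assumption on the corank or even on the existence of a zero. Their bounds remain uniform when zeros coalesce. We know of no earlier statement of this kind, or of the kind of part 4.

The hypotheses do not hold at every singular zero, and we do not claim that $1/2$ is optimal. Example 3.2 shows that the best constant in parts 1 and 2 lies between $1/2$ and $\sqrt3-1$.

Section 1 contains the lemmas. Parts 1 and 2 are proved in sections 2 (convergence) and 3 (rate), part 3 in section 4, and part 4 in section 5. Section 5 uses only (4) and lemma 1.1 from section 1.

## 1. Preliminary lemmas

We write $\alpha_p,\beta_p,\gamma_p$ for the values at $x_p$, and

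$$A_p=DP(x_p),\qquad \mu_p=\|P(x_p)\|,\qquad \kappa_p=\|A_{p+1}^{-1}A_p\|,\qquad \rho_p=\beta_{p+1}/\beta_p,$$

$$a_k(p)=\|A_p^{-1}T_k(x_p)\|\,\beta_p^{k-1}\le\alpha_p^{k-1}.$$

If $\beta_p=0$, the sequence is stationary at a simple zero and we put $\rho_p=0$.

By John's theorem we may choose coordinates in which the norm is within a factor $\sqrt n$ of the Euclidean norm. Singular values and coefficients refer to these coordinates.

If $\sigma=\gamma_p\|y-x_p\|<1$, formula (1) gives

$$\|A_p^{-1}T_k(y)\|\le\gamma_p^{k-1}(1-\sigma)^{-k-1},\qquad k\ge2.\tag{4}$$

The first lemma is classical [13, 1].

**Lemma 1.1**

*Let $\alpha_p\le1/4$ and $\psi=1-4\alpha_p+2\alpha_p^2$. Then $A_{p+1}$ is invertible and $a_k(p+1)\le\psi^{-1}(\alpha_p^2/\psi)^{k-1}$. If $\alpha_p\le1/8$, then $\rho_p\le2\alpha_p$ and $\alpha_{p+1}\le\alpha_p/2$.*

*Proof*

We have $\|A_p^{-1}A_{p+1}-I\|\le(1-\alpha_p)^{-2}-1<1$, so $\kappa_p\le(1-\alpha_p)^2/\psi$. Since $P(x_{p+1})=\sum_{k\ge2}T_k(x_p)v_p^k$, we get $\rho_p\le\kappa_p\alpha_p/(1-\alpha_p)$. Now (4) gives the bound on $a_k(p+1)$, and hence $\alpha_{p+1}\le(\alpha_p/\psi)^2$. For $\alpha_p\le1/8$ use $\psi>1/2$. □

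**Lemma 1.2**

*If $\alpha_{p+1}\le a$, then $\rho_p\le a+\sqrt a$.*

*Proof*

Expanding the relation $P(x_p)+A_pv_p=0$ at $x_{p+1}$ gives

$$P(x_{p+1})=\sum_{k\ge2}(k-1)T_k(x_{p+1})(-v_p)^k.$$

Apply $A_{p+1}^{-1}$ and divide by $\beta_{p+1}$. If $\rho_p>a$, we obtain $1\le\sum_{k\ge2}(k-1)a^{k-1}\rho_p^{-k}=a/(\rho_p-a)^2$. □

For $t>0$ put $\langle t\rangle=\min(t,1/t)$. The next lemma expresses the Newton polygon principle that two different powers are comparable on few scales only.

**Lemma 1.3**

*If $\lambda>1$ and $t_{p+1}\ge\lambda t_p>0$ for all $p$, then $\sum\langle t_p\rangle\le2\lambda/(\lambda-1)$.*

*Proof*

The terms with $t_p\le1$, and those with $t_p>1$, are each dominated by a geometric series of ratio $1/\lambda$. □

We now describe a Newton step at a scale where one nonlinear degree dominates.

**Lemma 1.4**

*Let $K\ge1$, $r>0$, $0<\delta\le1$ and $2\le m\le d$. For $x,z\in\mathbb R^n$ put $e=x-z$, $A=DP(x)$, $L=DP(z)$, $\mu=\|P(x)\|$ and $v=-A^{-1}P(x)$. Suppose that*

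*(a) $\|e\|\le Kr$, $\ \|A^{-1}\|\le Kr/\mu$ and $\|v\|\ge r/K$;*

*(b) $\|T_m(z)\|r^m\le K\mu$, and $\|T_k(z)\|r^k\le K\delta\mu$ for $k=0$ and for all $k\ge2$, $k\ne m$;*

*(c) every singular value of $L$ is either at most $\delta\mu/r$ or at least $\mu/(\delta r)$.*

*Then, with constants depending only on $n,d,K$,*

$$v=-\frac em+O(\delta r),\qquad \alpha(x)\ge\frac{m-1}{2m}-O(\delta).$$

*Proof*

Let $Q=T_m(z)e^m=O(\mu)$. By (1) and (b),

$$P(x)=Le+Q+O(\delta\mu),\qquad Ae=Le+mQ+O(\delta\mu),\qquad T_2(x)e^2=\binom m2Q+O(\delta\mu).$$

Moreover $\|A-L\|=O(\mu/r)$ and $\|T_2(x)\|=O(\mu/r^2)$. The first relation shows that $Le=O(\mu)$.

Write $e=e'+e''$ along the right singular vectors of $L$, where $e'$ corresponds to the large singular values. Then $Le''=O(\delta\mu)$. Hence $Le'=O(\mu)$, and so $e'=O(\delta r)$. It follows that

$$A^{-1}Le=e'-A^{-1}(A-L)e'+A^{-1}Le''=O(\delta r).$$

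The second relation now gives $A^{-1}Q=e/m+O(\delta r)$, and the first gives $v=-e/m+O(\delta r)$. From the third,

$$A^{-1}T_2(x)v^2=\frac1{m^2}A^{-1}T_2(x)e^2+O(\delta r)=-\frac{m-1}{2m}\,v+O(\delta r).$$

We conclude by $\alpha(x)\ge\|A^{-1}T_2(x)v^2\|/\|v\|$. □

## 2. Convergence

A polynomial map need not be proper, so the decrease of the residual does not by itself give convergence. We attach a length to each iterate by means of

$$\Omega(x,r)=\sum_{k=2}^d\|T_k(x)\|r^k.$$

Since $T_d$ is a nonzero constant, $\Omega(x,\cdot)$ increases from $0$ to $\infty$. From (1) and the definition we have, for $t\ge1$,

$$\Omega(y,r)\le\Omega(x,r+\|y-x\|),\qquad t^2\Omega(x,r)\le\Omega(x,tr)\le t^d\Omega(x,r).\tag{5}$$

Put $\theta=1-2^{1-d}$ and $K_d=\prod_{j\ge1}(1+2\theta^{j/d})$.

**Lemma 2.1**

*Suppose $h(x_p)\le1/2$ and $\mu_p>0$ for $0\le p\le M$. Define $r_p$ by $\Omega(x_p,r_p)=\mu_p$. Then for $p\le M$:*

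1. *$\mu_{p+1}\le\theta\mu_p$, $\ \beta_p\le\|A_p^{-1}\|\mu_p\le r_p$, and $\gamma_p\le1/r_p$.*
2. *$r_p+\dots+r_M\le K_dr_p$.*
3. *If $\|z-x_p\|\le K_dr_p$, then $(K_d+1)^{-d}\mu_p\le\Omega(z,r_p)\le(K_d+1)^d\mu_p$.*

*Proof*

(1) Let $b=\|A_p^{-1}\|\mu_p\ge\beta_p$. The hypothesis says that $\|T_k(x_p)\|b^k\le2^{1-k}\mu_p$. Thus $\Omega(x_p,b)\le\theta\mu_p$. This gives $b\le r_p$ and $\mu_{p+1}\le\Omega(x_p,\beta_p)\le\theta\mu_p$. Also

$$\|A_p^{-1}T_k(x_p)\|\le\frac{r_p}{\mu_p}\cdot\frac{\mu_p}{r_p^k}=r_p^{1-k}.$$

(2) Let $p<q\le M$ and $R=r_p+\dots+r_{q-1}$. Then $\|x_q-x_p\|\le R$, so $\mu_p\le\Omega(x_q,2R)$ by (5). As $\mu_q<\mu_p$, we have $r_q\le2R$. Therefore

$$\mu_p\le(2R/r_q)^d\mu_q\le(2R/r_q)^d\,\theta^{q-p}\mu_p.$$

Hence $R+r_q\le(1+2\theta^{(q-p)/d})R$, and the claim follows by induction on $q$.

(3) Apply (5) in both directions. □

Suppose now that $h(x_p)\le1/2$ for all $p$. Either the sequence is eventually stationary at a simple zero, or lemma 2.1 applies for every $M$. In the second case $\sum r_p<\infty$ and $\mu_p\to0$. So $x_p$ converges to a zero $x^*$, and $\|x_p-x^*\|\le K_dr_p$.

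## 3. Rate of convergence

We first prove part 1 of the main theorem. In this proof all constants depend only on $n$ and $d$.

Let $M+1$ be the first index $p\le N$ with $\alpha_p\le1/8$, and let $M=N$ if there is none. For $p>M$ take $m_p=1$ and $\epsilon_p=2\alpha_p$. By lemma 1.1, inequalities (2) and (3) hold for these indices and their $\epsilon_p$ have sum at most $1/2$. We may therefore assume $M\ge0$.

For $p\le M$ we have $\alpha_p>1/8$, so lemma 2.1 gives $r_p/8\le\beta_p\le r_p$. Put $z=x_M$ and $e_p=x_p-z$, so that $\|e_p\|\le K_dr_p$. Define $s_p$ by

$$\Omega(z,s_p)=\mu_p.$$

By lemma 2.1(3) and (5), the ratios $s_p/r_p$ and $r_p/s_p$ are bounded. The sequence $s_p$ decreases, and (5) gives

$$(s_{p+1}/s_p)^d\le\mu_{p+1}/\mu_p\le(s_{p+1}/s_p)^2.$$

With $\lambda=\theta^{-1/d}>1$, it follows that

$$s_p\ge\lambda s_{p+1},\qquad \frac{s_{p+1}}{\mu_{p+1}}\ge\lambda\frac{s_p}{\mu_p}.\tag{6}$$

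Put $c_k=\|T_k(z)\|$, and let $m_p$ be the largest $k\ge2$ which maximizes $c_ks_p^k$. Since $s_p$ decreases, $m_p$ is nonincreasing. Let $\delta_p$ be the largest of the following numbers:

- $\mu_M/\mu_p$;
- $\langle c_js_p^j/(c_ks_p^k)\rangle$, for $2\le j<k\le d$ with $c_jc_k\ne0$;
- $\langle\sigma s_p/\mu_p\rangle$, for the nonzero singular values $\sigma$ of $DP(z)$.

By lemma 2.1(1), (6) and lemma 1.3, the sum $\sum_{p\le M}\delta_p$ is bounded.

The hypotheses of lemma 1.4 hold with $x=x_p$, $r=s_p$, $\delta=\delta_p$, $m=m_p$ and a constant $K$ depending only on $d$. Hence

$$v_p=-\frac{e_p}{m_p}+O(\delta_ps_p),\qquad \alpha_p\ge\frac{m_p-1}{2m_p}-O(\delta_p).$$

If $p<M$ and $m_{p+1}=m_p$, we use $e_{p+1}=e_p+v_p$ and $s_{p+1}\le s_p=O(\beta_p)$ to get

$$v_{p+1}=\Big(1-\frac1{m_p}\Big)v_p+O\big((\delta_p+\delta_{p+1})\beta_p\big).$$

So (2) and (3) hold with $\epsilon_p=O(\delta_p+\delta_{p+1})$. At most $d$ indices remain, namely $p=M$ and those at which $m_p$ changes. For them $\epsilon_p=3$ is suitable, because $\rho_p<2$ by lemma 1.2. Part 1 is proved. □

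We turn to part 2, where the constants may depend on $P$. Convergence was shown in section 2, and the case of a simple limit is classical. Let $x^*$ be singular.

Then $\alpha_p>1/8$ for all $p$, since otherwise the majorant theorem would apply with $t=2$. Thus $r_p\le8\beta_p$. Put $e_p=x_p-x^*$. By lemma 2.1(3) and the definition of $m$, the ratio $\mu_p/r_p^m$ lies between two positive constants.

For large $p$, apply lemma 1.4 with $z=x^*$, $r=r_p$ and $\delta=K'r_p$. Condition (c) holds if the constant $K'$ is large enough, because $\mu_p/r_p^2$ is bounded. We obtain

$$v_p=-\frac{e_p}m+O(r_p^2),\qquad \alpha_p\ge\frac{m-1}{2m}-O(r_p).$$

The first relation and $r_p\le8\beta_p$ imply $r_p=O(\|e_p\|)$. Part 2 follows. □

The limit necessarily satisfies the regularity condition of [7].

**Corollary 3.1**

*In part 2, let $x^*$ be singular and $L=DP(x^*)$. Then $(1-1/m)^{-p}(x_p-x^*)$ converges to a nonzero vector $u\in\ker L$. The map $y\mapsto T_m(x^*)(u^{m-1},y)$ induces an isomorphism from $\ker L$ onto $\mathbb R^n/\operatorname{im}L$.*

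*Proof*

Put $t_p=(1-1/m)^p$ and $u_p=e_p/t_p$. No $u_p$ vanishes, since $A_p$ is invertible. We have $\|u_{p+1}-u_p\|=O(\|e_p\|)\,\|u_p\|$ and $\sum\|e_p\|<\infty$. Hence $u_p\to u\ne0$. From $Le_p=O(t_p^m)$ we get $Lu=0$.

Suppose that $Ly=0$ and $mT_m(x^*)(u^{m-1},y)=Ly'$. Then $A_p(y-t_p^{m-1}y')=o(t_p^{m-1})$. But $\|A_p^{-1}\|\le r_p/\mu_p=O(t_p^{1-m})$, so $y=0$. The induced map is injective between spaces of the same dimension. □

**Example 3.2**

(1) For $P(x)=x^m$ we have $\alpha=h=(m-1)/(2m)$ at every $x\ne0$, and $v_{p+1}=(1-1/m)v_p$. Thus the bound (3) is attained. The case $m=3$ shows that part 3 fails for $\bar\alpha=1/3$.

(2) Let $n=1$ and let all roots $\zeta_i$ of $P$ be real. To the right of the largest root, $T_k/P$ is the $k$th elementary symmetric function of the positive numbers $1/(x-\zeta_i)$. So $T_k/P\le(P'/P)^k/k!$, and $h\le1/2$. Every Newton sequence started there stays there and satisfies the hypothesis of parts 1 and 2, however the roots are clustered.

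(3) The constant $C(n,d)$ must depend on $n$. In the max-norm take $P_i(y)=y_i^2-c_i^2$, with $1/8\ge c_1>\dots>c_n=0$, and $x_0=(1,\dots,1)$. At the $p$th iterate, $y_i\ge y_n=2^{-p}$ and $0\le P_i\le4^{-p}$. Hence $h(x_p)=1/4$ and $\|v_p\|=2^{-p-1}$.

In coordinate $i$, the ratio of consecutive steps is $\frac12-c_i^2/(y_i^2+c_i^2)$. For $i<n$, at the first index with $y_i\le4c_i$ we have $y_i>2c_i$, and this forces $\epsilon_p\ge3/68$. These indices are distinct if the $c_i$ are far enough apart. So $C(n,2)\ge3(n-1)/68$.

(4) Some hypothesis is needed for the factor $1-1/m$. Let $P(y)=(y_2-y_1^2,\ y_1y_2)$ and $g=(\sqrt5-1)/2$. Newton's map sends $(t,gt^2)$ to $(gt,g^3t^2)$, so the sequence converges with ratio $g$. This is an irregular singularity in the sense of [8].

(5) Let $a=\sqrt3-1$ and $P(x)=1-x+ax^2+a^2x^3-\frac12a^2x^4$. Then $P(1-x)=P(x)$, Newton's map exchanges $0$ and $1$, and $h(0)=h(1)=a$. Parts 1 and 2 are therefore false with $\sqrt3-1$ in place of $1/2$.

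## 4. Affine invariance

Unlike $h$, the ratio $\alpha$ is unchanged when the equations are replaced by independent linear combinations of them. Different combinations may then have different dominant degrees. To prove part 3 we apply lemma 1.3 to the minors of the coefficient matrix. Constants now depend on $n$, $d$ and $\bar\alpha$.

Define $M$, and treat the indices $p>M$, as in section 3. Put $z=x_M$. By lemma 1.2, $\rho_p\le\bar\alpha+\sqrt{\bar\alpha}<0.92$. Thus $x_p-z=O(\beta_p)$ for $p\le M$. Fix $p<M$ and put

$$F(w)=\beta_p^{-1}A_p^{-1}P(z+\beta_pw),\qquad \bar w=\frac{x_p-z}{\beta_p},\qquad u=\frac{v_p}{\beta_p},\qquad T=\tfrac12D^2F(\bar w).$$

Then $F(\bar w)=-u$, $DF(\bar w)=I$, $\|u\|=1$ and $\|T\|\le\bar\alpha$. All Taylor coefficients of $F$ at $\bar w$ are bounded, and $\bar w$ is bounded. So the coefficients of $F$ at $0$ are bounded.

**Lemma 4.1**

*There are numbers $\delta_p\ge0$, with bounded sum, having the following property. For each $p<M$ there are a matrix $B$, with $B$ and $B^{-1}$ bounded, and integers $d_1,\dots,d_n\ge0$, such that in the $i$th component of $G=B^{-1}F$ all coefficients of degree different from $d_i$ have modulus at most $\delta_p$.*

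*Proof*

The coefficient matrix of a polynomial map has $n$ rows and one column for each monomial of degree at most $d$. Call the weight of an $n\times n$ minor the sum of the degrees of its columns. Let $\xi_j$ be the largest modulus of a minor of weight $j$ for the map $P(z+\cdot)$. The corresponding quantities for $F$ are $\xi_j\beta_p^j$, up to a common factor.

Let $\delta_p$ be the maximum of $\langle\xi_j\beta_p^j/(\xi_k\beta_p^k)\rangle$ over the pairs $j<k\le nd$ with $\xi_j\xi_k\ne0$, or $0$ if there is no such pair. By lemma 1.3, $\sum\delta_p$ is bounded.

Let $B$ be an $n\times n$ submatrix of the coefficient matrix of $F$ with $|\det B|$ maximal, and let $d_i$ be the degrees of its columns. By the Cauchy–Binet formula, $1=\det DF(\bar w)$ is a combination of the minors of $F$ with bounded coefficients. So $|\det B|$ is bounded below, and $B^{-1}$ is bounded.

By Cramer's rule, a coefficient of $G_i$ of degree different from $d_i$ is the quotient by $\det B$ of a minor of another weight. Its modulus is at most $\delta_p$. □

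Write $\delta=\delta_p$ and $\Lambda=B\operatorname{diag}(d_i)B^{-1}$. Euler's identity gives

$$DF(w)w=\Lambda F(w)+O(\delta),\tag{7}$$

where the error is a polynomial with coefficients $O(\delta)$. Evaluating (7) and its derivative at $\bar w$, we find

$$\bar w=-\Lambda u+O(\delta),\qquad \Lambda=I+2T(\bar w,\cdot)+O(\delta).$$

Consequently $\|\bar w\|\le1+2\bar\alpha\|\bar w\|+O(\delta)$, and then

$$\max d_i\le\|\Lambda\|\le\frac1{1-2\bar\alpha}+O(\delta).$$

Here $1/(1-2\bar\alpha)<3$. Also, if $d_i=0$, the $i$th row of $DG(\bar w)=B^{-1}$ is $O(\delta)$, which is impossible for small $\delta$. So there is a constant $\delta_*>0$ such that $\delta_p\le\delta_*$ implies $d_i\in\{1,2\}$ for all $i$. We call such an index $p$ good.

Let $p$ be good, and let $w'=\bar w+u$ be the point which represents $x_{p+1}$. The terms of $F$ of degree at least $3$ are $O(\delta)$, so

$$DF(w')=I+2T(u,\cdot)+O(\delta).$$

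After decreasing $\delta_*$ if necessary, this matrix has a bounded inverse. Therefore $\gamma_{p+1}=O(1/\beta_p)$. Since $\alpha_{p+1}>1/8$, this gives $\beta_p=O(\beta_{p+1})$.

If $d_i=1$, the Newton equation $G(\bar w)+DG(\bar w)u=0$ shows that $G_i(w')=O(\delta)$. Hence (7) becomes $DF(w')w'=2F(w')+O(\delta)$, that is,

$$v_{p+1}=-\tfrac12(x_{p+1}-z)+O(\delta_p\beta_{p+1}).$$

If $p-1$ and $p$ are both good, subtracting the two corresponding relations gives

$$v_{p+1}=\tfrac12v_p+O\big((\delta_{p-1}+\delta_p)\beta_p\big).$$

The number of other indices $p\le M$ is bounded, because $\sum\delta_p$ is bounded, and for them we take $\epsilon_p=2$. With $m_p=2$ for all $p\le M$, part 3 is proved. □

## 5. Application to the certification of a simple zero

The constants of this section are absolute. The idea is to estimate a step from both of its ends, as in the trapezoidal rule, so that the cubic terms cancel. Put

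$$\eta_p=\sum_{k\ge4}\frac{k(k-3)}2\,a_k(p).$$

We shall use the identity

$$\sum_{k\ge4}\frac{k(k-3)}2\,y^{k-3}=\frac{y(2-y)}{(1-y)^3},\qquad 0\le y<1.\tag{8}$$

It shows that $\eta_p\le7/108$ when $\alpha_p\le1/4$.

**Lemma 5.1**

*If $0<\alpha_p\le1/4$ and $0<\alpha_{p+1}\le1/4$, then*

$$\rho_p\le0.575,\qquad 2\kappa_p\rho_p^2\le\min\big(1.38,\ e^{5.25\eta_p}\big).$$

*Proof*

We omit the index $p$ from $v,\kappa,\rho,\eta$. Introduce the matrices

$$J=A_{p+1}^{-1}A_p,\qquad B_k=A_p^{-1}T_k(x_p)v^{k-1},\qquad S=A_p^{-1}T_2(x_{p+1})v=\sum_{k\ge2}\binom k2B_k.$$

We have $\|B_k\|\le a_k(p)$ and $\|JS\|\le\gamma_{p+1}\beta_p\le1/(4\rho)$. Taylor's formula gives

$$J^{-1}=I+\sum_{k\ge2}kB_k=I+B_2+S-\sum_{k\ge4}\frac{k(k-3)}2B_k,$$

$$-J^{-1}v_{p+1}=\sum_{k\ge2}B_kv=\Big(\frac23B_2+\frac13S-\sum_{k\ge4}\frac{(k-3)(k+2)}6B_k\Big)v.$$

Multiply both identities on the left by $J$. Since $(k+2)/6\le k/4$ for $k\ge4$, we obtain

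$$\kappa\le1+\frac\kappa4+\frac1{4\rho}+\kappa\eta,\qquad \rho\le\frac\kappa6+\frac1{12\rho}+\frac{\kappa\eta}2.$$

These inequalities can be written

$$\kappa\rho\le\frac{4\rho+1}{3-4\eta},\qquad 12\rho^2-1\le2(1+3\eta)\,\kappa\rho.$$

For $\eta\le7/108$ we have $2(1+3\eta)/(3-4\eta)\le\frac23+3.17\eta$. If $y=\rho-\frac12$ is positive, it follows that

$$2+12y\le\Big(\frac23+3.17\eta\Big)(3+4y).$$

This gives $8.51y\le9.51\eta$. In all cases, therefore, $\rho\le\frac12+\frac98\eta<0.575$, and

$$2\kappa\rho^2\le\frac{(1+\frac94\eta)(1+\frac32\eta)}{1-\frac43\eta}.$$

The right side is increasing and is less than $1.38$ at $\eta=7/108$. Its logarithm is at most $(2.25+1.5+1.46)\eta$. □

We now prove part 4. We may suppose $\beta_p>0$ for $p\le N$. Put

$$\Pi_q=\prod_{p<q}\kappa_p\rho_p^2,\qquad y_q=0.61\cdot0.575^q.$$

By lemma 5.1, for $q\le N$ we have $\Pi_q\le0.69^q$ and

$$\gamma_0\|x_q-x_0\|\le\frac1{4(1-0.575)}=\frac{10}{17}.$$

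Using (4) at $x_0$ and $\|A_q^{-1}A_0\|\le\prod_{p<q}\kappa_p$, we obtain for $k\ge3$

$$a_k(q)\le\Pi_q\,0.575^{q(k-3)}\,4^{1-k}\Big(\frac{17}7\Big)^{k+1}\le2.2\,\Pi_q\,y_q^{k-3}.\tag{9}$$

For $q\ge5$ we have $y_q<0.0384$, so (8) and (9) give $\eta_q\le3.1\cdot0.4^q$. The sum of these bounds over $q\ge5$ is less than $0.053$.

Apply lemma 5.1 again, with the bound $1.38$ for the first five steps and the exponential bound for the others. We get

$$2^N\Pi_N\le1.38^5\,e^{5.25\cdot0.053}<6.7.$$

Since $N\ge8$, we have $y_N<0.0073$, and (9) yields

$$\sum_{k\ge3}2^ka_k(N)\le\frac{17.6\,\Pi_N}{1-2y_N}\le120\cdot2^{-N}.$$

By hypothesis $4a_2(N)\le1-128\cdot2^{-N}$. Thus the polynomial of the majorant theorem at $x_N$ is negative at $t=2$, and the sequence converges to a simple zero. The following example completes the proof. □

**Example 5.2**

Let $P(x)=x^2-x^3$ and $x_0=1/6$. For $0<x\le1/6$,

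$$\alpha(x)=(1-x)\max\left(\frac{1-3x}{(2-3x)^2},\ \sqrt{\frac x{(2-3x)^3}}\right)\le\frac{1-x}4.$$

The ratio $x_{p+1}/x_p=(1-2x_p)/(2-3x_p)$ lies between $\frac12(1-\frac23x_p)$ and $\frac12$. Hence $\sum x_p\le1/3$ and

$$x_p\ge\frac79\cdot\frac16\cdot2^{-p}\ge2^{-p-3}.$$

It follows that $\alpha(x_p)\le\frac14-2^{-5-N}$ for all $p\le N$, although the sequence converges to the double zero $0$.

For small $N$, direct estimates are better than part 4.

**Proposition 5.3**

*If $\alpha(x_0)\le0.18$ and $\alpha(x_1)\le0.18$, the Newton sequence converges to a simple zero.*

*Proof*

We may suppose $\beta_1>0$. In lemma 1.1 we have $\psi\ge0.3448$. For $t=1.8$ this gives $\sum_{k\ge3}a_k(1)t^k<0.18$, while $a_2(1)t^2\le0.5832$. Since $1-1.8+0.5832+0.18<0$, the majorant theorem applies at $x_1$. □
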